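\documentclass[final,1p,number,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Est}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rmin}{r_{\min}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Minimax Dequantized Compressive Sensing\\ and the Optimal Saturation Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately a sparse signal can be recovered from $M$ Gaussian measurements that pass through a scalar quantizer of finite range, and how that range should be chosen. For $S$-sparse signals in dimension $N$, with $1\ll S\ll N$, the minimax error equals the root of a scalar entropy equation, up to a factor $1+o(1)$. The result needs no dither, no statistical model for the quantization errors, and no bound on the saturation ratio. When $M\gg S\log(N/S)$, the smallest relative error possible with $B$ bits per measurement is asymptotic to $c\,S\log(N/S)/((2^B-1)M)$, with an explicit constant $c\approx1.388$. It can be approached only by letting almost every measurement saturate. In this regime we give a linear-time decoder that is within a factor of two of the minimax error, and we prove a low-degree lower bound at the same factor.
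\end{abstract}

\end{frontmatter}

\section{Introduction}

In a compressive sensing (CS) device, each measurement is stored in $B$ bits. The usual converter has $L=2^B$ levels, a step $\Delta$, and a saturation level $G=L\Delta/2$. It compares its input with the thresholds
\begin{equation}\label{eq:uniform}
t_j=(j-L/2)\Delta,\qquad j=1,\dots,L-1,
\end{equation}
and records the label $Q(t):=\#\{j:t_j<t\}$. We call this quantizer \emph{uniform}, and we also allow arbitrary thresholds $t_1<\dots<t_{L-1}$. An $S$-sparse signal $x^*\in\R^N$ is observed through
\begin{equation}\label{eq:model}
y=Q(\Phi x^*+\nu z),
\end{equation}
where $\Phi\in\R^{M\times N}$ and $z\in\R^M$ have independent standard Gaussian entries, and $\nu\ge0$ is the noise level. A measurement is \emph{saturated} if its label is $0$ or $L-1$. We write $\tilde M$ for the number of unsaturated measurements and call $1-\tilde M/M$ the saturation ratio.

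For $\nu=0$, Liu and Wright \cite{LW} minimize an $\ell_1$-regularized least-squares objective over the signals that are consistent with $y$. They prove an error bound of order $\Delta\sqrt{S(\log N)/M}$, assuming that the quantization errors are independent with mean zero and that the saturation ratio is small. Their experiments \cite[Figure~8]{LW}, like those of Laska et al.\ \cite{Laska}, show a tradeoff: lowering $G$ refines the quantizer but saturates more measurements. Later work has improved the order of the error to $S/M$, up to logarithms and unspecified constants. Bounds of this kind cannot locate the best $G$, because changing $G$ by a constant factor changes the error only by a constant factor.

This paper finds the minimax error to a factor $1+o(1)$ and uses it to resolve the tradeoff. To describe the results, take $\nu=0$ and $\|x^*\|=\sigma$, and let $g$ and $Z$ be independent standard Gaussians. Let $S$ and $N/S$ tend to infinity. We show that the minimax error is the solution $r$ of
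\begin{equation}\label{eq:intro}
M\cdot H\Big(Q\big(\sqrt{\sigma^2-r^2}\,g+rZ\big)\,\Big|\,g\Big)=S\log(N/S),
\end{equation}
or $\sigma$ if there is no solution. Here $H$ is Shannon entropy. A decoder that knows $x^*$ up to an error $r$ finds the next label uncertain by the entropy on the left, and there are $S\log(N/S)$ nats to be learned in all.

When $M\gg S\log(N/S)$, the solution of \eqref{eq:intro} satisfies
\begin{equation}\label{eq:intro2}
\frac r\sigma\sim\frac{S\log(N/S)}{c_0\,M\sum_j\varphi(t_j/\sigma)},\qquad c_0\approx1.806,
\end{equation}
where $\varphi$ is the Gaussian density. Only measurements that fall near a threshold are informative, and measurements are densest at the origin. The thresholds should therefore crowd around the origin, and \emph{the optimal saturation ratio tends to one}. This is so even though the decoder must also estimate $\sigma$. For a large, fixed ratio $M/(S\log(N/S))$, the best uniform quantizer leaves only about
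\[
\tilde M\approx1.57\,\frac{L-2}{L-1}\;S\log(N/S)\,\sqrt{\log\frac{M}{S\log(N/S)}}
\]
measurements unsaturated.

The decoder that attains \eqref{eq:intro} is not computationally efficient. We give a second decoder that uses $O(MN)$ operations and attains twice the error \eqref{eq:intro2}, with the same dependence on the quantizer. We also prove a lower bound for low-degree statistics at exactly this factor of two.

\subsection{Related Work}

The benefit of a nonzero saturation ratio was observed by Laska et al.\ \cite{Laska}. The survey \cite{BJKS} reports that the best ratio in experiments often exceeds $20\%$. Kamilov et al.\ \cite{KGR} optimize the thresholds numerically for message-passing decoders with a known prior. The noisy model \eqref{eq:model} is that of Zymnis et al.\ \cite{Zymnis}.

Jacques \cite{Jacques} shows that sparse consistent estimates from dithered measurements have error of order $S/M$, up to logarithms. Efficient decoders with this rate are due to Matsumoto and Mazumdar \cite{MM} for one bit, and to Chen and Yuan \cite{CY} for dithered $L$-level quantizers, where the rate is $S/(ML)$. Lower bounds are discussed in \cite{CY,CMY}. These results hold for all signals simultaneously and leave logarithmic gaps. Our guarantees, like that of \cite{LW}, hold with high probability for each fixed signal.

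For linear measurements with Gaussian noise, the exact minimax constant was found by Su and Cand\`es \cite{SC}. There a convex program attains it. For nonlinear measurements, the sharp results that we know of concern support recovery or a known prior. Scarlett and Cevher \cite{ScC} study support recovery. Luneau et al.\ \cite{LMB}, extending the all-or-nothing phenomenon of Reeves et al.\ \cite{RXZ}, compute the Bayes error for i.i.d.\ discrete priors when $M\asymp S\log(N/S)$ and $S$ is a power of $N$ above $N^{8/9}$. The entropy in \eqref{eq:intro} appears in their formula, which points to our lower bound in that range. Takeuchi \cite{Tak} analyzes message passing in a similar regime. To our knowledge, the matching upper bound over all sparse signals, the exact error for $M\gg S\log(N/S)$, and the saturation law are new.

Our upper bound uses the cumulative log-loss method of Yang and Barron \cite{YB}, together with an argument in the spirit of the pinning lemma \cite{Mon}. Our lower bound uses an area argument of the kind found in \cite{RXZ}. The low-degree bound combines the conditioning idea of \cite{FP} with the notion of coordinate degree studied in \cite{Kun}.

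\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm and $a_i$ for the $i$th row of $\Phi$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. The standard Gaussian density and distribution function are $\varphi$ and $F$, and $h$ is the binary entropy. Logarithms are natural. We put
\[
\ell:=\log(N/S),\qquad K:=S\ell,\qquad \eta:=K/M.
\]
For fixed $0<\sigma_0\le\sigma_1$, the signal class is
\[
\X:=\{x\in\R^N:|\supp x|\le S,\ \sigma_0\le\|x\|\le\sigma_1\}.
\]
For a signal of norm $\sigma$, the input to the quantizer has standard deviation $\tau:=\sqrt{\sigma^2+\nu^2}$. We define
\begin{equation}\label{eq:kappa}
\kappa(\tau):=\frac1\tau\sum_{j=1}^{L-1}\varphi\Big(\frac{t_j}\tau\Big),\qquad
c_0:=\int_\R h(F(u))\,du,\qquad
r_0(\sigma):=\frac{\eta}{c_0\kappa(\sigma)}.
\end{equation}
The symbols $O_P$ and $o_P$ denote orders in probability, and $\alpha\asymp\beta$ means that $\alpha=O(\beta)$ and $\beta=O(\alpha)$. A \emph{decoder} is a possibly randomized function $\hat x$ of $(\Phi,y)$. It may depend on $Q$, $S$, $\nu$, $\sigma_0$, and $\sigma_1$.

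\subsection{Organization}

Section~\ref{sec:alg} describes the efficient decoder. Section~\ref{sec:analysis} states the theorems, Section~\ref{sec:num} evaluates the error formula for a four-bit converter, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Algorithm}\label{sec:alg}

The decoder is built from two operations. The first corrects a guess $v$ by using $n$ measurements that have not been used before. Fix $j$ with $t_j\ne0$, and compute
\begin{align*}
p&=\kappa(\|v\|)v+\frac1n\sum_i\big(y_i-Q(\ip{a_i}{v})\big)a_i,\\
q&=\PP(\|v\|Z>t_j)+\frac1n\sum_i\big(\one\{y_i\ge j\}-\one\{\ip{a_i}{v}>t_j\}\big),
\end{align*}
where $\kappa(\|v\|)v$ is read as $0$ if $v=0$. Let $\hat\tau$ be the point of $[(\sigma_0^2+\nu^2)^{1/2},(\sigma_1^2+\nu^2)^{1/2}]$ for which $F(-t_j/\hat\tau)$ is closest to $q$. (If $\sigma_0=\sigma_1$, then $q$ is not needed.) The corrected guess is
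\[
\Est(v):=p/\kappa(\hat\tau).
\]
Let $\mathcal H_S$ keep the $S$ entries of largest magnitude. Iterating $\mathcal H_S\circ\Est$ is a resampled variant of the methods in \cite{MM,CY}. We use it to obtain a pilot estimate with error $O(\eta)$.

The second operation finds coordinates that $v$ has missed. Given a trial error level $\rho$, put $\omega=\sqrt{\rho^2+\nu^2}$. Let $\xi_{ij}=1$ if $y_i\ge j$ and $\xi_{ij}=-1$ otherwise, and form
\begin{equation}\label{eq:score}
s_i=\sum_{j=1}^{L-1}\xi_{ij}\,f\Big(\xi_{ij}\frac{\ip{a_i}{v}-t_j}{\omega}\Big),\qquad b=\sum_is_ia_i.
\end{equation}
Here $f\ge0$ is a continuous, compactly supported truncation of the probit score $\varphi/F$, which is also used in message passing \cite{KGR,Tak}. Given a small $\delta>0$, we choose $f$ and $\lambda_0\in(1-\delta,1)$ so that
\begin{equation}\label{eq:f}
2\big(\E f(\lambda Z)\big)^2>(1-\delta)\,c_0\int f(u)^2F(u/\lambda)\,du
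\qquad\text{whenever }|\lambda-1|\le2(1-\lambda_0).
\end{equation}
This is possible because integration by parts gives $\int\varphi^2/F=-\int F\log F=c_0/2$. Thus the two sides are equal for $f=\varphi/F$, $\lambda=1$, and $\delta=0$.

Algorithm~\ref{alg} combines these operations. The constants $C_1$ and $R$ come from Lemma~\ref{lem:pilot}, and $\theta:=\ell^{-1/5}$.

\begin{algorithm}[h]
\caption{Dequantization by selection and refitting}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\Phi$, $y$, $\delta$, $f$, $\lambda_0$, $C_1$, $R$;
\STATE Reserve $\lfloor\delta M\rfloor$ rows for the pilot, and $\lfloor\delta M\rfloor$ rows to be shared equally by the refits; the other $M_1$ rows form the main block;
\STATE $v_0\leftarrow0$;
\FOR{$j=\lceil\log_2(\sigma_1/(R\eta))\rceil$ down to $1$}
\STATE (Pilot) $v_0\leftarrow\mathcal H_S(\Est(v_0))$, using $\lceil C_1(4K+j)/(2^jR\eta)\rceil$ new rows;
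\ENDFOR
\STATE $T\leftarrow\supp v_0$; $\rho\leftarrow R\eta$;
\LOOP
\STATE (Refit) $v\leftarrow\Est(v_0)_T$, using new rows; round each entry of $v$ to the nearest multiple of $\theta\eta/\sqrt S$;
\STATE If $\rho\le\min_{\sigma\in[\sigma_0,\sigma_1]}r_0(\sigma)$, return $v$;
\STATE (Selection) Compute $b$ from \eqref{eq:score} on the main block; add to $T$ the $2S$ indices $l\notin\supp v$ with the largest $|b_l|$;
\STATE $\rho\leftarrow\lambda_0\rho$;
\ENDLOOP
\end{algorithmic}
\end{algorithm}

For fixed $\delta$, the second loop runs a fixed number of times, so the total cost is $O(MN)$ operations. Every selection uses the same main block. Rounding makes this reuse harmless, because it confines $v$ to a set of only $e^{o(K)}$ vectors.

\section{Analysis}\label{sec:analysis}

Subsection~\ref{sec:error} gives the minimax error of a fixed quantizer. Subsection~\ref{sec:sat} optimizes the quantizer, and Subsection~\ref{sec:comp} treats efficient decoding. We work in the following setting.

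\begin{assumption}\label{ass}
The dimensions grow so that $S\to\infty$, $N/S\to\infty$, and $\eta=O(1)$. The noise level satisfies $\nu=O(\eta)$. The quantizer is fixed unless we say otherwise. If its only threshold is $0$, then $\sigma_0=\sigma_1$.
\end{assumption}

There is no upper limit on $M$. The assumption allows $\nu=0$, and it allows any fixed noise level when $M\asymp K$.

We say that a decoder \emph{attains} the error $r(\cdot)$ if
\[
\sup_{x^*\in\X}\PP\big(\|\hat x-x^*\|>r(\|x^*\|)\big)\to0.
\]
We say that an error $r$ is \emph{unattainable at norm $\sigma$} if
\[
\inf_{\hat x}\ \sup_{x^*\in\X,\ \|x^*\|=\sigma}\PP\big(\|\hat x-x^*\|>r\big)\to1.
\]
In the second definition the decoder may know $\sigma$. In the first it does not.

\subsection{The Minimax Estimation Error}\label{sec:error}

For $0\le s\le\tau^2$ and $0\le r\le\sigma$, define
\[
J_\tau(s):=H\Big(Q\big(\sqrt{\tau^2-s}\,g+\sqrt s\,Z\big)\,\Big|\,g\Big),\qquad
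I_\sigma(r):=J_\tau(r^2+\nu^2)-J_\tau(\nu^2).
\]
The function $I_\sigma$ is continuous and strictly increasing (Lemma~\ref{lem:J}). Put
\begin{equation}\label{eq:rstar}
r^*(\sigma):=\max\{r\in[0,\sigma]:M\,I_\sigma(r)\le S\log(N/S)\}.
\end{equation}
Our main theorem identifies $r^*$ as the minimax error.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] Some decoder attains $(1+\delta)r^*$.
\item[(b)] For every $\sigma\in[\sigma_0,\sigma_1]$, the error $(1-\delta)r^*(\sigma)$ is unattainable at norm $\sigma$.
\item[(c)] If $\eta\to0$, then uniformly in $\sigma$,
\begin{equation}\label{eq:small}
r^*(\sigma)=(1+o(1))\sqrt{r_0(\sigma)^2+2\nu\,r_0(\sigma)}.
\end{equation}
\end{itemize}
\end{theorem}

We always have $r^*\asymp\eta$. Thus consistent recovery is possible if and only if $S\log(N/S)=o(M)$, whatever the saturation ratio. If $\nu=0$ and $M\,H(Q(\sigma Z))\le K$, then $r^*=\sigma$, and no decoder improves on $\hat x=0$ in the worst case.

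For noiseless one-bit measurements of a unit vector, \eqref{eq:small} gives $r^*\sim\sqrt{2\pi}\,\eta/c_0$. The corresponding probability of mispredicting a new sign is $r^*/\pi\approx0.442\,K/M$. This is the constant found by Opper and Haussler \cite{OH} for the Bayes rule of a dense perceptron, with $S\log(N/S)$ in place of the dimension.

\subsection{Choosing the Saturation Level}\label{sec:sat}

Since $\sigma\kappa(\sigma)\le(L-1)\varphi(0)$, the natural benchmark is
\[
\rmin(\sigma):=\frac{\sqrt{2\pi}}{c_0}\cdot\frac{\sigma\,S\log(N/S)}{(L-1)M}.
\]

\begin{theorem}\label{thm:sat}
Suppose that Assumption~\ref{ass} holds with $\nu=0$ and $L=2^B\ge4$. Let $\delta\in(0,1)$ and $\sigma\in[\sigma_0,\sigma_1]$.
\begin{itemize}
\item[(a)] Let $\eta\to0$. For the uniform quantizer with any sufficiently small fixed $\Delta$, some decoder attains $(1+\delta)\rmin$.
\item[(b)] Let $\eta\to0$, and let the $L-1$ thresholds vary arbitrarily with the dimensions. Then $(1-\delta)\rmin(\sigma)$ is unattainable at norm $\sigma$. If the expected saturation ratio at this norm stays below $1-\beta$ for some $\beta>0$, then $(1+\beta')\rmin(\sigma)$ is unattainable, where $\beta'>0$ depends only on $\beta$ and $L$.
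\item[(c)] For each sufficiently small fixed $\eta$, the error $r^*(\sigma)$ of the uniform quantizer has a minimizer $\Delta^*$. As $\eta\to0$, every minimizer satisfies
\[
\Delta^*\sim\rmin(\sigma)\sqrt{8\log(1/\eta)},\qquad
\frac{\E\tilde M}{K}\sim\frac{L-2}{L-1}\cdot\frac{\sqrt{8\log(1/\eta)}}{c_0}.
\]
\end{itemize}
\end{theorem}

By (a) and (b), one well-chosen $B$-bit measurement is worth $2^B-1$ sign measurements of a signal of known norm. A single narrow quantizer is nearly optimal for all norms in $[\sigma_0,\sigma_1]$ at once. Part (c), in which the dimensions grow first and $\eta$ then tends to zero, describes what remains of the tradeoff. The thresholds should be close to the origin, but their spacing must somewhat exceed the reconstruction error, since otherwise neighboring thresholds report the same information.

\subsection{The Cost of Efficient Decoding}\label{sec:comp}

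\begin{theorem}\label{thm:alg}
Suppose that Assumption~\ref{ass} holds and $\eta\to0$. For every sufficiently small $\delta>0$, Algorithm~\ref{alg} attains $(2+C\delta)r^*$, where $C$ is an absolute constant.
\end{theorem}

To examine the factor two, we introduce the prior used to prove Theorem~\ref{thm:main}(b). Choose $S-1$ disjoint blocks in $\{2,\dots,N\}$, each of size $n=\lfloor(N-1)/(S-1)\rfloor$. Let $w$ have one entry equal to $(S-1)^{-1/2}$ in each block, at independent uniform positions, and zeros elsewhere. With $e_1$ the first coordinate vector, put
\begin{equation}\label{eq:prior}
x^*=\sqrt{\sigma^2-\epsilon^2}\,e_1+\epsilon w.
\end{equation}
Take $\nu=0$, and let $\PP$ be the resulting law of $(\Phi,y)$. Let $\QQ$ be the law obtained when the term $\epsilon\Phi w$ is replaced by independent noise $\epsilon z$. A statistic has \emph{degree at most $D$} if it is a finite sum of functions in $L^2(\QQ)$, each depending only on $y$, the first column of $\Phi$, and at most $D$ other columns. This class includes all polynomials of degree $D$ in $(\Phi,y)$.

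\begin{theorem}\label{thm:low}
Suppose that Assumption~\ref{ass} holds with $\nu=0$, $\eta\to0$, and $\log S=o(\log N)$. Fix $\delta\in(0,1)$ and put $\epsilon=(2-\delta)r^*(\sigma)$. There is $c>0$ such that, uniformly over statistics $\Psi$ of degree at most $cS$,
\[
|\E_\PP\Psi-\E_\QQ\Psi|\le o(1)\sqrt{\Var_\PP\Psi+\Var_\QQ\Psi}.
\]
\end{theorem}

Any decoder with error at most $(1-\delta)\epsilon$ would distinguish $\PP$ from $\QQ$, given $\lceil M/\sqrt K\rceil=o(M)$ more rows. To see this, set the first entry of $\hat x$ to zero and normalize to get $\hat w$. Then average $\ip{a_i}{\hat w}(y_i-Q(\sigma a_{i1}))$ over the new rows. By \eqref{eq:stein} and Lemma~\ref{lem:cross}, the average has conditional variance $o(\eta^2)$. Its conditional mean is $0$ under $\QQ$ and $\kappa(\sigma)\epsilon\ip{\hat w}{w}\asymp\eta$ under $\PP$. Theorem~\ref{thm:low} is therefore evidence that efficient decoders cannot improve on the factor two. It is not a hardness proof for all polynomial-time algorithms.

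\section{Numerical Values}\label{sec:num}

The following table evaluates \eqref{eq:intro2} for the uniform quantizer with $B=4$. The entries are values of the limiting formula, not simulations.

\begin{center}
\begin{tabular}{lcccccc}
\hline
$G/\sigma$ & 4 & 3 & 2 & 1.5 & 1 & 0.5\\
\hline
saturation ratio & 0.05\% & 0.9\% & 8\% & 19\% & 38\% & 66\%\\
$r^*/\rmin$ & 2.99 & 2.25 & 1.59 & 1.33 & 1.15 & 1.04\\
loss in SNR (dB) & 9.5 & 7.1 & 4.0 & 2.5 & 1.2 & 0.3\\
\hline
\end{tabular}
\end{center}

The conventional choice $G=3\sigma$ costs more than a factor of two. In the limit, therefore, Algorithm~\ref{alg} with $G=\sigma/2$ and small $\delta$ has a smaller worst-case error than any decoder whatsoever with $G=3\sigma$.

\section{Conclusion}\label{sec:conc}

We have found the asymptotic minimax error of sparse recovery from quantized and saturated Gaussian measurements. When measurements are plentiful, the formula calls for a quantizer that saturates almost always, and a linear-time decoder comes within a factor of two of the optimum. Our remainder terms decay only as powers of $\log(N/S)$, so we make no claim about small dimensions. We have not determined the best error of efficient decoders when $M\asymp S\log(N/S)$, nor the best saturation level for $\ell_1$-based decoders, which may be different.

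\appendix
\section{}

We write $x$ for $x^*$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the quantizer, $\sigma_0$, $\sigma_1$, and the bounds in Assumption~\ref{ass}. Order symbols may also depend on fixed parameters such as $\delta$ and $R$, and are uniform over signals and priors.

Noise can be treated as an extra coordinate, since $\ip ax+\nu z=\ip{(a,z)}{(x,\nu)}$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E\big[a\,Q(\ip ax+\nu z)\big]=\kappa(\tau)x.
\end{equation}

\begin{lemma}\label{lem:cross}
Let $a$ be a standard Gaussian vector, let $x$ be fixed with $\|x\|\ge\sigma_0$, and let $v$ be independent of $a$ with $\|v-x\|\le\rho$. Put
\[
g=\ip ax/\|x\|,\quad Y=Q(\ip av),\quad D=Y-Q(\ip ax),\quad p_k=\PP(Y=k\mid g).
\]
For any unit vector $u$, each of the quantities
\[
\E\big[e^{|\ip au|}\one\{D\ne0\}\big],\quad
\E\sum_kp_k^{1/4}\log\frac1{p_k},\quad
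\E\sum_kp_k\log^2p_k,\quad
\E H(p),\quad \E\sqrt{H(p)}
\]
is at most $C\rho$, where $C$ depends only on $L$ and $\sigma_0$.
\end{lemma}

\begin{proof}
Given $v$, write $\ip a{v-x}=\alpha g+rZ$, where $|\alpha|,r\le\rho$ and $Z$ is independent of $g$. If $D\ne0$, then $|\,\|x\|g-t_j|\le\rho(|g|+|Z|)$ for some $j$. Since $\E e^{|Z|}<3$, Markov's inequality gives
\[
\pi(g):=\PP(D\ne0\mid g)\le3e^{|g|}\sum_j\exp\big(-|\,\|x\|g-t_j|/\rho\big).
\]
The function $e^{2|g|}\varphi(g)$ is bounded, so integration yields $\E[e^{|g|}\pi^{1/8}]\le C\rho$.

By the Cauchy--Schwarz inequality given $g$, the first quantity is at most $C\,\E[e^{|g|}\pi^{1/2}]$. For the others, note that one $p_k$ equals $1-\pi$ and the rest are at most $\pi$. Each integrand is therefore at most $C\pi^{1/8}$.
\end{proof}

The variable that defines $J_\tau(r^2)$ is the case $x=(\tau,0)$, $v=(\sqrt{\tau^2-r^2},r)$, $\rho=2r$ of this lemma.

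\begin{lemma}\label{lem:J}
\begin{itemize}
\item[(a)] $J_\tau$ is concave, $J_\tau(0)=0$, and for $0\le s\le s'\le\tau^2$,
\[
c\big(\sqrt{s'}-\sqrt s\big)\le J_\tau(s')-J_\tau(s)\le C\sqrt{s'-s}.
\]
Here $C$ depends only on $L$ and $\sigma_0$.
\item[(b)] As $r\to0$, $J_\tau(r^2)=(c_0\kappa(\tau)+o(1))r$, uniformly for $\tau$ in compact subsets of $(0,\infty)$. The upper bound is also uniform over the positions of the thresholds.
\item[(c)] $c\eta\le r^*(\sigma)\le C\eta$, and $r^*$ is continuous in $\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $W$ be a Brownian motion and $Y=Q(W_{\tau^2})$. Put $P_k(t)=\PP(Y=k\mid W_t)$, and let $P_k'(t)$ be its derivative with respect to $W_t$. Both are martingales on $[0,\tau^2)$. With $s=\tau^2-t$ and $Z=(W_{\tau^2}-W_t)/\sqrt s$, we have $P_k'=s^{-1/2}\E[Z\one\{Y=k\}\mid W_t]$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
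(P_k')^2/P_k\le2P_k^{1/2}/s.
\end{equation}
This bound justifies taking expectations in It\^o's formula for $-\sum_kP_k\log P_k$, which gives
\begin{equation}\label{eq:fisher}
\frac{d}{ds}J_\tau(s)=\frac12\,\E\sum_k\frac{P_k'(t)^2}{P_k(t)}.
\end{equation}
The function $(d,p)\mapsto d^2/p$ is convex, so the right side is nondecreasing in $t$. Hence $J_\tau$ is concave. Concavity and Lemma~\ref{lem:cross} give $J_\tau(s')-J_\tau(s)\le J_\tau(s'-s)\le C\sqrt{s'-s}$.

Next, $\sum_kP_k'=0$ and $\E\sum_kkP_k'(t)=\sum_kkP_k'(0)=\kappa(\tau)$. Let $k_0=Q(\tau W_t/\sqrt t)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:cross},
\[
\kappa(\tau)^2=\Big(\E\sum_k(k-k_0)P_k'\Big)^2\le2J_\tau'(s)\,\E(Y-k_0)^2\le C\sqrt s\,J_\tau'(s).
\]
Integration gives the lower bound.

(b) Given $g$, the indicators $U_j=\one\{Y\ge j\}$ form a Markov chain in $j$. Thus $H(Y\mid g)=\sum_jH(U_j\mid g)-\sum_jI(U_j;U_{j+1}\mid g)$. Put $\mu=\sqrt{\tau^2-r^2}$ and $d_j=(t_{j+1}-t_j)/r$. The substitution $\mu g=t_j+ru$ gives
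\begin{equation}\label{eq:exact}
\frac{J_\tau(r^2)}r=\sum_{j=1}^{L-1}A_r(t_j)-\sum_{j=1}^{L-2}B_j,
\end{equation}
where
\begin{align*}
A_r(t)&=\frac1\mu\int h(F(u))\,\varphi\Big(\frac{t+ru}\mu\Big)du,\\
B_j&=\frac1\mu\int\Theta\big(F(-u),F(u-d_j)\big)\,\varphi\Big(\frac{t_j+ru}\mu\Big)du,\\
\Theta(p,q)&=h(p)+h(q)-H(p,q,1-p-q)=\int_0^p\!\!\int_0^q\frac{d\alpha\,d\beta}{1-\alpha-\beta}.
\end{align*}
As $r\to0$, the function $A_r(t)$ converges to $c_0\varphi(t/\tau)/\tau$, together with its first two derivatives, uniformly in $t$.

We claim that $pq\le\Theta\le4pq\log(e/(pq))$. The lower bound is clear. For the upper bound assume $q\le p$. If $p\le1/4$, then $\Theta\le2pq$. Otherwise use $\Theta\le h(q)\le q\log(e/q)$. The Gaussian tail bound gives
\[
F(-u)F(u-d)\le\exp\big(-d^2/4-(u-d/2)^2/2\big).
\]
Therefore, for small $r$,
\begin{equation}\label{eq:B}
0\le B_j\le C(1+d_j^2)e^{-d_j^2/4},
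\end{equation}
with $C$ independent of the thresholds. This proves (b).

(c) By (a), $\eta\ge I_\sigma(r^*)\ge c(r^*-\nu)$, so $r^*\le C\eta$. If $r^*<\sigma$, then $\eta=I_\sigma(r^*)\le Cr^*$. Otherwise $r^*\ge\sigma_0\ge c\eta$. Continuity holds because $I_\sigma(r)$ is jointly continuous and strictly increasing in $r$.
\end{proof}

\begin{lemma}\label{lem:est}
Let $x\in\X$ and $\|x-v\|+\nu\le\rho$, and compute $\Est(v)$ from $n\ge1/\rho$ measurements. For every unit vector $u$ and every $t>0$,
\[
\PP\Big(|\ip u{\Est(v)-x}|>C\big(\sqrt{\rho t/n}+t/n\big)\Big)\le4e^{-t},\qquad
\E\ip u{\Est(v)-x}^2\le C\rho/n.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:stein}, $\E p=\kappa(\tau)x$. Also $\E q=F(-t_j/\tau)$. Apply Lemma~\ref{lem:cross} to $(x,\nu)$ and $(v,0)$. It shows that each summand in $\ip up$ and in $q$ has $m$th absolute moment at most $Cm!\,L^m\rho$. Bernstein's inequality gives the stated tail bound for $\ip u{p-\E p}$ and for $q-\E q$, each with probability $2e^{-t}$.

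On the range of $\hat\tau$, the derivative of $F(-t_j/\tau)$ is bounded away from zero, and $\kappa$ is Lipschitz and bounded below. Thus $|\hat\tau-\tau|\le C|q-\E q|$. The tail bound now follows from
\[
\Est(v)-x=\frac{(p-\E p)+(\kappa(\tau)-\kappa(\hat\tau))x}{\kappa(\hat\tau)}.
\]
Integrating it gives the second-moment bound.
\end{proof}

\begin{lemma}\label{lem:pilot}
There is a constant $C_1$ with the following property. For every $\delta>0$ there is $R$ such that the pilot stage of Algorithm~\ref{alg} uses at most $\delta M$ rows and gives $\|v_0-x\|\le R\eta$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Take $R\ge\sup\nu/\eta$ and put $\rho_j=2^jR\eta$. Suppose that $\|v_0-x\|\le\rho_j$ on entering step $j$, as is true initially. The $2S$-sparse unit vectors have a $1/2$-net, formed support by support, with at most $\binom N{2S}5^{2S}\le e^{3K}$ points. Apply Lemma~\ref{lem:est} at these points, with $t=4K+j$. For large $C_1$, with probability at least $1-4e^{-K-j}$,
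\[
\|\mathcal H_S(\Est(v_0))-x\|\le2\max_{|T|\le2S}\|(\Est(v_0)-x)_T\|\le\rho_j/2.
\]
The failure probabilities sum to $o(1)$. The total number of rows is at most $5C_1M/R+O(\log M)$, which is below $\delta M$ for large $R$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}(a) and (c)}

We first bound the Bayes error under an arbitrary local prior. Fix a small $\delta$, a constant $R$, and a center $v$. Let $x$ have any finitely supported prior on
\[
\X_v:=\{x\in\X:\|x-v\|\le R\eta\},
\]
and let $m=\lceil(1-\delta)M\rceil$. For the analysis, extend the measurements to an infinite sequence, and let $\F_i$ be generated by the first $i$ pairs $(a_j,y_j)$. Let $\bar x_i$ and $\Sigma_i$ be the mean and covariance of $x$ given $\F_i$, and put $\lambda_i=\E\|\Sigma_i\|$. Note that $\tr\Sigma_i\le R^2\eta^2$. Choose an $\F_i$-measurable unit vector $u_i$ with $\bar x_i\in\R u_i$, and let $r_i$ be the distance from $x$ to the line $\R u_i$. Then $r_i\le\min\{\|x\|,2R\eta\}$. The quantities $\sigma=\|x\|$ and $\tau$ are now random.

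The next three lemmas show that the posterior has no dominant direction, that the total prediction loss is limited, and that an inaccurate posterior mean forces a loss at each step.

\begin{lemma}\label{lem:pin}
We have $m^{-1}\sum_{i<m}\lambda_i=O(\eta^2K^{-1/2})$.
\end{lemma}

\begin{proof}
Let $n=\lceil M/\sqrt K\rceil$, and let $u$ be a leading unit eigenvector of $\Sigma_i$. Apply Lemma~\ref{lem:est} to measurements $i+1,\dots,i+n$, conditionally on $x$ and $\F_i$. Since the posterior mean minimizes squared error, $\E\ip u{x-\bar x_{i+n}}^2=O(\eta/n)$. Hence
\[
\lambda_i=\E\ip u{\bar x_{i+n}-\bar x_i}^2+\E\ip u{x-\bar x_{i+n}}^2
\le\E\|\bar x_{i+n}-\bar x_i\|^2+O(\eta/n).
\]
The increments of the martingale $\bar x_i$ are orthogonal, and their mean squares sum to at most $R^2\eta^2$. Each is counted at most $n$ times when we sum over $i$. Thus $\sum_{i<m}\lambda_i\le nR^2\eta^2+O(m\eta/n)$, which gives the claim.
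\end{proof}

Write $\hat P_i(k\mid a)=\PP(y_{i+1}=k\mid\F_i,\,a_{i+1}=a)$.

\begin{lemma}\label{lem:total}
For deterministic $m'\le m$, let $\mathcal L=-\sum_{i<m'}\log\hat P_i(y_{i+1}\mid a_{i+1})$. Then $\E\mathcal L=O(K)$ and
\[
\mathcal L\le K+m'J_\tau(\nu^2)+o_P(K).
\]
\end{lemma}

\begin{proof}
In this proof $\Phi$, $y$, and $z$ refer to the first $m'$ rows, so that $\mathcal L=-\log\PP(y\mid\Phi)$. Lemma~\ref{lem:cross}, centered at any point of $\X_v$, gives $\E\mathcal L\le\sum_iH(y_i\mid a_i)=O(K)$.

The set $\X_v$ contains an $(\eta/\ell)$-net with at most $\binom NS(1+2R\ell)^S=e^{K+o(K)}$ points. Let $\bar v$ be a net point nearest to $x$. Since $\PP(y\mid\Phi)\ge\PP(\bar v)\,\PP(y\mid\Phi,\bar v)$,
\[
\mathcal L\le-\log\PP(\bar v)-\log\PP(y\mid\Phi,x)+\log\frac{\PP(y\mid\Phi,x)}{\PP(y\mid\Phi,\bar v)}.
\]
The mean of $1/\PP(\bar v)$ is at most the size of the net, so the first term is at most $K+o_P(K)$. Given $x$, the second term is a sum of $m'$ independent variables with mean $J_\tau(\nu^2)$ and, by Lemma~\ref{lem:cross}, second moment $O(\nu)$. It therefore equals $m'J_\tau(\nu^2)+O_P(\sqrt K)$.

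Since $z$ is independent of $(x,\Phi)$, the mean of the third term is
\[
I(x;y\mid\Phi,\bar v)\le I(x;y\mid\Phi,z,\bar v)\le\sum_iH(y_i\mid a_i,z_i,\bar v)\le Cm'\eta/\ell=o(K).
\]
Here we applied Lemma~\ref{lem:cross} with center $(\bar v,\nu)$ and random vector $(x,\nu)$. The negative part of the third term has mean at most $1$, because the reciprocal of the ratio has mean at most $1$. So this term is $o_P(K)$.
\end{proof}

For $\gamma\in(0,1)$, let $\psi(p)=\log\frac{1+\gamma}{p+\gamma}$. On $[0,1]$ this function is convex, with $0\le\psi(p)\le\log(1/p)$ and $|\psi'|\le1/\gamma$. Put $\psi_i=\psi(\hat P_i(y_{i+1}\mid a_{i+1}))$.

\begin{lemma}\label{lem:step}
There are variables $d_i\ge0$, and a constant $C_R$ independent of $\gamma$, such that
\[
\E[\psi_i\mid\F_i,x]\ge J_\tau(r_i^2+\nu^2)-C_R\sqrt\gamma\,\eta-d_i,\qquad
\E d_i\le C_R\gamma^{-1}(\eta^2\lambda_i)^{1/4}.
\]
\end{lemma}

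\begin{proof}
Condition on $\F_i$ and $x$. Write $a=a_{i+1}$, $Y=y_{i+1}$, and $g=\ip a{u_i}$. Put $p_k=\PP(Y=k\mid g)$ and $q_k=\E[\hat P_i(k\mid a)\mid g]$. Bounding $\psi$ below by its tangent at $q_k$ gives
\begin{equation}\label{eq:tangent}
\E[\psi_i\mid g]\ge\sum_kp_k\psi(q_k)-\frac1\gamma\sum_k\Big|\Cov\big(\one\{Y=k\},\hat P_i(k\mid a)\mid g\big)\Big|.
\end{equation}
The first sum is nonnegative. By Gibbs' inequality for the probability vector $(q_k+\gamma)/(1+L\gamma)$, it is also at least $H(p)-L\gamma$. Hence it is at least $H(p)-\sqrt{L\gamma H(p)}$. Averaging over $g$, we have $\E H(p)=J_\tau(r_i^2+\nu^2)$ and, by Lemma~\ref{lem:cross}, $\E\sqrt{H(p)}\le C(r_i+\nu)$.

For the second sum, draw $x'$ independently from the posterior given $\F_i$. Let $Y'=Q(\ip a{x'}+\nu z')$, with new noise $z'$, so that $\hat P_i(k\mid a)=\PP(Y'=k\mid a)$. Let $w$ and $w'$ be the components of $x$ and $x'$ orthogonal to $u_i$. Given $g$ and $x'$, the labels $Y$ and $Y'$ are functions of two jointly Gaussian variables. These have covariance $\ip w{w'}$ and standard deviations $\rho=(\|w\|^2+\nu^2)^{1/2}$ and $\rho'=(\|w'\|^2+\nu^2)^{1/2}$.

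Gebelein's inequality \cite{Geb} states that square-integrable functions of two jointly Gaussian variables have correlation at most that of the variables themselves, in absolute value. Moreover,
\[
\E_g\sum_k\Var(\one\{Y=k\}\mid g)=\E_g\sum_kp_k(1-p_k)\le\E_gH(p)\le C\rho,
\]
and likewise for $Y'$. With the Cauchy--Schwarz inequality we obtain
\[
\E_g\sum_k\big|\Cov(\one\{Y=k\},\one\{Y'=k\}\mid g,x')\big|
\le C\,\frac{|\ip w{w'}|}{\rho\rho'}\sqrt{\rho\rho'}\le C|\ip w{w'}|^{1/2}.
\]
(If $\rho\rho'=0$, the covariances vanish.) We may thus take $d_i=C\gamma^{-1}\E_{x'}|\ip w{w'}|^{1/2}$. Given $\F_i$, the vectors $w$ and $w'$ are independent projections of $x-\bar x_i$ and $x'-\bar x_i$. Hence $\E[\ip w{w'}^2\mid\F_i]\le\|\Sigma_i\|\tr\Sigma_i$, and Jensen's inequality gives the bound on $\E d_i$.
\end{proof}

\begin{proof}[Proof of part (a)]
By Lemma~\ref{lem:pin}, there is a deterministic $m'$ with
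\[
(1-K^{-1/4})m\le m'<m,\qquad\lambda_{m'}=O(\eta^2K^{-1/4}).
\]
Take $\hat x=\bar x_{m'}$ and $r=r_{m'}$. For $i\le m'$, let $\zeta_i$ be the length of the projection of $x-\hat x$ onto $V_i=\mathrm{span}(u_i,u_{m'})$. This space is $\F_{m'}$-measurable, so $\E\zeta_i^2\le2\lambda_{m'}=o(\eta^2)$. It contains both $\hat x$ and $u_i$, so
\begin{equation}\label{eq:mono}
r^2\le\|x-\hat x\|^2=\mathrm{dist}(x,V_i)^2+\zeta_i^2\le r_i^2+\zeta_i^2.
\end{equation}
By Lemma~\ref{lem:J}(a), it follows that $J_\tau(r_i^2+\nu^2)\ge J_\tau(r^2+\nu^2)-C\zeta_i$.

Fix $\gamma$ with $C_R\sqrt\gamma\le\delta$. The martingale $\sum_{i<m'}(\psi_i-\E[\psi_i\mid\F_i,x])$ has variance at most $\psi(0)\,\E\mathcal L=O(K)$. By Lemma~\ref{lem:pin} and Jensen's inequality, $\E\sum_{i<m'}d_i=O(K^{7/8})$. Also $\E\sum_{i<m'}\zeta_i=o(K)$. Since $\sum_{i<m'}\psi_i\le\mathcal L$, Lemmas~\ref{lem:total} and~\ref{lem:step} give
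\[
m'J_\tau(r^2+\nu^2)\le(1+\delta)K+m'J_\tau(\nu^2)+o_P(K).
\]
Thus $I_\sigma(r)\le(1+3\delta)\eta$ with probability $1-o(1)$. If $r>r^*(\sigma)$, then $I_\sigma(r^*)=\eta$, and Lemma~\ref{lem:J}(a) yields
\[
\sqrt{r^2+\nu^2}\le\sqrt{(r^*)^2+\nu^2}+C\delta\eta.
\]
Now use $\nu=O(\eta)$, Lemma~\ref{lem:J}(c), and \eqref{eq:mono} with $i=m'$. With probability $1-o(1)$,
\begin{equation}\label{eq:bayes}
\|\hat x-x\|\le(1+C\delta)\,r^*(\|x\|).
\end{equation}
Here $C$ does not depend on $\delta$ or $R$, and the $o(1)$ is uniform in $v$ and in the prior.

We next remove the prior. Let $\mathcal N\subset\X_v$ be finite. Each randomized decoder gives a vector, indexed by $\mathcal N$, of probabilities that \eqref{eq:bayes} fails. These vectors form a convex set. We have shown that every weighted average of the coordinates can be made $o(1)$. By the separating hyperplane theorem, one decoder makes all coordinates $o(1)$, uniformly in $\mathcal N$.

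By Lemma~\ref{lem:cross}, the laws of the data under $x$ and $x'$ differ by at most $Cm\|x-x'\|$ in total variation. Since $\X_v$ is compact and $r^*$ is continuous, a sufficiently fine $\mathcal N$ extends the guarantee to all of $\X_v$, with a larger $C$.

Finally, obtain $v$ from Lemma~\ref{lem:pilot}, using $\lfloor\delta M\rfloor$ rows. Round it to a rational vector and enlarge $R$ by one, so that only countably many centers occur. Apply the decoder for $\X_v$ to the other $m$ rows. Rescaling $\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of part (c)]
When $\eta\to0$, we have $r^*+\nu=O(\eta)$ and $I_\sigma(r^*)=\eta$. Lemma~\ref{lem:J}(b) gives $\sqrt{(r^*)^2+\nu^2}-\nu=r_0+o(\eta)$, which is \eqref{eq:small}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}(b)}

\begin{lemma}\label{lem:lower}
Let $\epsilon\le\sigma$ satisfy $\epsilon\asymp\eta$ and $I_\sigma(\epsilon)\le(1-\delta)\eta$ for a fixed $\delta>0$. Under the prior \eqref{eq:prior}, we have $\|\hat x-x\|\ge(1-o_P(1))\epsilon$, uniformly over decoders. The quantizer may vary with the dimensions, provided that $L$ is bounded and $\kappa(\tau)$ is bounded away from zero.
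\end{lemma}

\begin{proof}
Put $K'=(S-1)\log n\sim K$, $M'=\lceil(1+\delta)M\rceil$, and $J_1=J_\tau(\epsilon^2+\nu^2)$. Then $M'I_\sigma(\epsilon)\le K'$ in large dimensions. We first take $M'$ measurements and show that
\begin{equation}\label{eq:soft}
H(y\mid\Phi)\ge M'J_1-O(\sqrt{KS}).
\end{equation}

For a set $A$ of blocks, let $p_A=|A|/(S-1)$. Let $x^A$ be $x$ with its entries in those blocks set to zero, and put
\[
Z_A=-\sum_{i\le M'}\log\PP\big(y_i\mid x,\ip{a_i}{x^A}\big).
\]
Given $x$, the summands are independent and nonnegative. They have mean $J_\tau(p_A\epsilon^2+\nu^2)$ and, by Lemma~\ref{lem:cross}, second moment $O(\eta)$. A nonnegative variable $X$ satisfies $\E e^{-\lambda(X-\E X)}\le e^{\lambda^2\E X^2/2}$ for $\lambda\ge0$. Since there are $2^{S-1}$ sets $A$, it follows that
\[
\E\max_A(\E Z_A-Z_A)=O(\sqrt{KS}).
\]

Now $\PP(y\mid\Phi)$ is the prior average of $\PP(y\mid\Phi,x')$. Condition on $x$, on $y$, and on the first column and the columns in $\supp w$. The other columns remain independent Gaussian vectors. So if $x'$ differs from $x$ exactly in the blocks of $A$, the conditional mean of $\PP(y\mid\Phi,x')$ is $e^{-Z_A}$. Such $x'$ have total prior mass at most $e^{-(1-p_A)K'}$. By Jensen's inequality,
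\[
H(y\mid\Phi)\ge-\E\log\sum_Ae^{-(1-p_A)K'-Z_A}\ge\E\min_A\big[(1-p_A)K'+Z_A\big]-S\log2.
\]
Concavity of $J_\tau$ gives $\E Z_A\ge M'J_1-(1-p_A)M'I_\sigma(\epsilon)\ge M'J_1-(1-p_A)K'$. This proves \eqref{eq:soft}.

Let $H_i=H(y_{i+1}\mid a_{i+1},\F_i)$. These numbers are nonincreasing in $i$, they are at most $J_1$, and $\sum_{i<M'}H_i=H(y\mid\Phi)$. Therefore $\delta M(J_1-H_M)=O(\sqrt{KS})$, that is,
\[
J_1-H_M=O(\eta\ell^{-1/2}).
\]
So the first $M$ measurements are of almost no use in predicting the next one. We deduce that $\bar w:=\E[w\mid\F_M]$ is small.

Let $g$ be the first entry of $a_{M+1}$. Put $\zeta=\ip{a_{M+1}}{\bar w}/\|\bar w\|$ and $D=y_{M+1}-Q(\tau g)$. Then $\zeta$ is a standard Gaussian independent of $g$, and
\[
I(\zeta;g,y_{M+1})=I(\zeta;y_{M+1}\mid g)\le J_1-H_M.
\]
By \eqref{eq:stein}, $\E[\zeta D]=\kappa(\tau)\epsilon\,\E\|\bar w\|$. By Lemma~\ref{lem:cross}, $\PP(D\ne0)=O(\eta)$. Apply the variational inequality for relative entropy to the joint law of $\zeta$ and $(g,y_{M+1})$, against the product of their laws. For $0<\lambda\le1$, it gives
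\[
\lambda\kappa(\tau)\epsilon\,\E\|\bar w\|\le J_1-H_M+\log\E e^{\lambda^2D^2/2}=O(\eta\ell^{-1/2}+\lambda^2\eta).
\]
Taking $\lambda=\ell^{-1/4}$, we obtain $\E\|\bar w\|=O(\ell^{-1/4})$.

Given any $\hat x$, set its first entry and its negative entries to zero, and normalize the result to get $\hat w$. (Put $\hat w=0$ if nothing remains.) Since $w\ge0$, we have $\|\hat x-x\|^2\ge\epsilon^2(1-\ip{\hat w}w^2)$. Finally, $\ip{\hat w}w$ is nonnegative, and its mean is at most $\E\|\bar w\|=o(1)$.
\end{proof}

\begin{proof}[Proof of part (b)]
Take $\epsilon=(1-\delta/2)r^*(\sigma)$. By Lemma~\ref{lem:J}(a) and (c),
\[
\eta-I_\sigma(\epsilon)\ge I_\sigma(r^*)-I_\sigma(\epsilon)\ge c\,\frac{(r^*)^2-\epsilon^2}{2\sqrt{(r^*)^2+\nu^2}}\ge c'\delta\eta.
\]
So Lemma~\ref{lem:lower} applies.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sat}}

\begin{proof}
(a) As $\Delta\to0$, we have $\sigma\kappa(\sigma)\to(L-1)\varphi(0)$ uniformly on $[\sigma_0,\sigma_1]$. Apply Theorem~\ref{thm:main}(a) and (c).

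(b) We claim that $\eta/(c_0\bar\kappa)$ is unattainable whenever $\bar\kappa>\limsup\kappa(\sigma)$. Adding a threshold can only help the decoder. So we add a fixed threshold, far enough from the origin that $\limsup\kappa(\sigma)<\bar\kappa$ still holds. Now $\kappa(\sigma)$ is bounded away from zero. Choose $\kappa'$ strictly between $\limsup\kappa(\sigma)$ and $\bar\kappa$. By the uniform upper bound in Lemma~\ref{lem:J}(b), the value $\epsilon=\eta/(c_0\kappa')$ satisfies the hypothesis of Lemma~\ref{lem:lower}. This proves the claim.

The first assertion follows from $\sigma\kappa(\sigma)\le(L-1)\varphi(0)$. For the second, $F(t_{L-1}/\sigma)-F(t_1/\sigma)\ge\beta$ forces $|t_j|\ge\beta\sigma$ for some $j$. Hence $\sigma\kappa(\sigma)\le(L-2)\varphi(0)+\varphi(\beta)$.

(c) Scale so that $\sigma=1$. In this part, constants depend only on $L$. We first maximize $J_1(r^2)$ over $\Delta$ for a small fixed $r$. By \eqref{eq:exact}, this amounts to minimizing
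\[
D(\Delta)=\sum_j\big(A_r(0)-A_r(t_j)\big)+\sum_jB_j.
\]
The function $A_r$ is even and converges uniformly to $c_0\varphi$, with two derivatives. So the first sum is at least $c\min\{\Delta^2,1\}$. As $\Delta,r\to0$, it equals $(c_L+o(1))\Delta^2$ for a constant $c_L>0$.

Put $d=\Delta/r$. For $\Delta\le1$, restrict the integral defining $B_j$ to $|u-d/2|\le1/(1+d)$ and use $\Theta(p,q)\ge pq$. Together with \eqref{eq:B}, this gives
\[
c(1+d)^{-3}e^{-d^2/4}\le\sum_jB_j\le C(1+d^2)e^{-d^2/4}.
\]
Let $\Delta_\pm=r\sqrt{8(1\pm\delta)\log(1/r)}$. Then $D(\Delta_+)=(c_L+o(1))\Delta_+^2$. For $\Delta\ge(1+\delta)\Delta_+$, the first sum alone exceeds this value. For $\Delta\le\Delta_-$, the second sum is at least $r^{2-2\delta+o(1)}$, which also exceeds it. By continuity, minimizers of $D$ exist. Since $\delta$ is arbitrary, they satisfy $\Delta\sim r\sqrt{8\log(1/r)}$.

It follows that $\bar J(r):=\max_\Delta J_1(r^2)\sim(L-1)c_0\varphi(0)r$. This function is continuous, by the uniform upper bound in Lemma~\ref{lem:J}(a). So for small $\eta$, the equation $\bar J(r)=\eta$ has a solution $r\sim\rmin$. Each $J_1$ is strictly increasing. Hence $r^*\ge r$ for every $\Delta$, with equality exactly when $\Delta$ maximizes $J_1(r^2)$. This gives the formula for $\Delta^*$. Finally,
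\[
\E\tilde M/M=2F\big((L-2)\Delta^*/2\big)-1\sim(L-2)\varphi(0)\Delta^*.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
Fix $x\in\X$. There are $O(1)$ rounds. In each of them, $|T|=O(S)$ and $\omega\asymp\rho\asymp\eta$.

\emph{Refits.} By Lemma~\ref{lem:pilot}, $\|v_0-x\|\le R\eta$ with probability $1-o(1)$. On this event $\|x_{T^c}\|\le R\eta$ throughout. Each refit uses new rows, so Lemma~\ref{lem:est} bounds the conditional mean of $\|(\Est(v_0)-x)_T\|^2$ by $O(S\eta/M)=O(\eta^2/\ell)$. Thus, with probability $1-o(1)$, this norm is at most $\theta^2\eta$ in every round. After rounding,
\begin{equation}\label{eq:refit}
\|v-x_T\|=O(\theta\eta),\qquad|\supp v\setminus\supp x|\le4\theta^2S.
\end{equation}
Since $v$ is supported on $T$, we have $\ip{x-v}v=\ip{x_T-v}v$. So $v$ lies in the deterministic set $\mathcal V$ of vectors in $(\theta\eta/\sqrt S)\mathbb Z^N$ that satisfy
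\[
\|v-x\|\le2R\eta,\qquad|\supp v\setminus\supp x|\le4\theta^2S,\qquad|\ip{x-v}v|\le\sqrt\theta\,\eta\|v\|.
\]
Counting supports and then lattice points gives
\[
\log|\mathcal V|=O\big(\theta^2S\ell+S\log(1/\theta)\big)=o(K).
\]

\emph{Selection for a fixed $v\in\mathcal V$.} Fix a value of $\rho$ from the schedule. Let $r$ be the distance from $x$ to $\R v$, put $\lambda=\sqrt{r^2+\nu^2}/\omega$, and suppose that $|\lambda-1|\le2(1-\lambda_0)$. With $g=\ip av/\|v\|$, the input to the quantizer is
\[
\ip av+\alpha g+\lambda\omega Z,
\]
where $Z$ is independent of $g$ and $|\alpha|\le\sqrt\theta\,\eta=o(\omega)$. The score $s$ is a bounded function of $(g,Z)$. For $l\notin\supp v$, the $l$th entry of $a$ is independent of $g$ and has covariance $x_l/(\lambda\omega)$ with $Z$. Hence $\E b_l=M_1\beta x_l$, where $\beta=\E[Zs]/(\lambda\omega)$.

The score vanishes unless $\ip av=t_j+\omega u$ for some $j$ and some bounded $u$. These windows are eventually disjoint, and $g$ is bounded on them. On window $j$, the density of $\ip av$ is $\varphi(t_j/\sigma)/\sigma+o(1)$, and $\xi_j=\mathrm{sign}(u+\lambda Z+o(1))$. Integrating over $u$ gives
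\[
\beta=2\kappa(\sigma)\,\E f(\lambda Z)+o(1),\qquad
V:=\E s^2=\omega\Big(2\kappa(\sigma)\int f(u)^2F(u/\lambda)\,du+o(1)\Big).
\]
By \eqref{eq:f},
\begin{equation}\label{eq:snr}
\beta^2/V\ge(1-2\delta)\,c_0\kappa(\sigma)/\omega.
\end{equation}

Let $A=\supp x\setminus\supp v$, and note that $M_1V\asymp K$. Each of the following events fails with probability at most $e^{-c_\delta K}$, for some $c_\delta>0$.
\begin{itemize}
\item[(i)] $\sum_is_i^2\le(1+\delta)M_1V$. This is the Chernoff bound.
\item[(ii)] $\|b_A-M_1\beta x_A\|\le\delta\sqrt{KM_1V}$. For a unit vector $u$ supported on $A$, the variable $\ip au$ is independent of $g$. Also $s$ vanishes outside an event of probability $O(\eta)$ that is determined by $g$. So Bernstein's inequality applies to $s\ip au$, with variance factor $O(\eta)$ and bounded scale. Take a union bound over a $1/2$-net with at most $5^S=e^{o(K)}$ points.
\item[(iii)] Fewer than $S$ indices $l\notin\supp x\cup\supp v$ have $b_l^2>2(1+\delta)\ell\sum_is_i^2$. Given the scores, these $b_l$ are independent centered Gaussians with variance $\sum_is_i^2$. The failure probability is at most $\binom NSe^{-(1+\delta)K}\le e^{S-\delta K}$.
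\end{itemize}
At least $S$ of the $2S$ selected indices lie outside $\supp x$. By (iii), one of them is below the stated level, and hence so is every unselected index outside $\supp v$. Let $U$ be the set of unselected indices in $A$. Then (i) and (ii) give $M_1\beta\|x_U\|\le(1+2\delta)\sqrt{2KM_1V}$. With \eqref{eq:snr},
\begin{equation}\label{eq:contract}
\|x_U\|^2\le(2+C'\delta)\,r_0\,\omega,
\end{equation}
where $C'$ is absolute. Since $|\mathcal V|=e^{o(K)}$, with probability $1-o(1)$ this holds for all admissible pairs $(v,\rho)$ at once. It therefore applies to the pairs that the algorithm produces.

\emph{Induction.} For $\rho\ge r^*$, formula \eqref{eq:small} gives
\[
\frac{r_0\omega}{\rho}\le\frac{r_0\sqrt{(r^*)^2+\nu^2}}{r^*}=(1+o(1))\frac{r_0(r_0+\nu)}{r^*}\le(1+o(1))r^*.
\]
So there is an absolute $C$ such that the right side of \eqref{eq:contract} is at most $(\lambda_0\rho)^2$ whenever $\rho\ge\bar r:=(2+C\delta)r^*$.

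We claim that $\|x_{T^c}\|\le\max\{\rho,\bar r\}$ at the start of every round. This holds initially. Since $T$ only grows, the inductive step is trivial unless $\max\{\lambda_0\rho,\bar r\}<\|x_{T^c}\|\le\rho$. In that case \eqref{eq:refit} gives $r=\|x_{T^c}\|+o(\eta)$, so $\lambda\in[\lambda_0-o(1),1+o(1)]$ and \eqref{eq:contract} applies. After selection, $x_{T^c}$ is supported in $U$, so its norm is at most $\lambda_0\rho$. This proves the claim.

At termination $\rho\le r_0\le\bar r$. By \eqref{eq:refit}, the output satisfies $\|v-x\|\le\bar r+o(\eta)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:low}}

\begin{proof}
Under $\QQ$, columns $2,\dots,N$ are independent of each other and of $y$ and the first column. Let $\Lambda_w$ be the density of $\PP(\cdot\mid w)$ with respect to $\QQ$. For $U\subset\supp w$, let $\Lambda_U$ be its conditional mean under $\QQ$, given $y$, the first column, and the columns in $U$.

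We first bound a moment of $\Lambda_U$. Let $p=|U|/(S-1)\le p_0\le1/2$. In the notation of the proof of Lemma~\ref{lem:J}(a), put $t'=\sigma^2-\epsilon^2$ and $t''=t'+p\epsilon^2$. Under $\PP(\cdot\mid w)$, the variable $\Lambda_U$ is a product of $M$ independent copies of $X=P_Y(t'')/P_Y(t')$. For $0<\lambda\le1/4$, It\^o's formula gives
\[
\E X^\lambda=\E\sum_k\frac{P_k(t'')^{1+\lambda}}{P_k(t')^\lambda}
=1+\frac{\lambda(1+\lambda)}2\int_{t'}^{t''}\E\sum_k\frac{P_k'(t)^2}{P_k(t)}\Big(\frac{P_k(t)}{P_k(t')}\Big)^\lambda dt.
\]
Bound the last factor by $1+(P_k(t')^{-\lambda}-1)$. For the first part use \eqref{eq:fisher}. For the second use \eqref{eq:holder}, together with the inequalities
\[
\E\big[P_k(t)^{1/2}\mid W_{t'}\big]\le P_k(t')^{1/2},\qquad
q^{1/2}(q^{-\lambda}-1)\le\lambda q^{1/4}\log(1/q),
\]
and then Lemma~\ref{lem:cross}. The result is
\[
\E X^\lambda\le1+\lambda(1+\lambda)\big[J_\sigma(\epsilon^2)-J_\sigma((1-p)\epsilon^2)+C\lambda p\epsilon\big].
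\]
By concavity and Lemma~\ref{lem:J}(b),
\[
J_\sigma(\epsilon^2)-J_\sigma((1-p)\epsilon^2)
\le\frac p{p_0}\big[J_\sigma(\epsilon^2)-J_\sigma((1-p_0)\epsilon^2)\big]
=p\eta\,\frac{2-\delta+o(1)}{1+\sqrt{1-p_0}}.
\]
So for small fixed $p_0$ and $\lambda$, we have $\E_\PP[\Lambda_U^\lambda\mid w]\le\exp(\lambda(1-\delta/3)pK)$. Here $pK\sim|U|\log n$.

Let $D=p_0(S-1)$. Let $\mathcal G$ be the event that $\Lambda_U\le n^{(1-\delta/8)|U|}$ for all $U\subset\supp w$ with $1\le|U|\le D$. By Markov's inequality and $\log S=o(\log n)$,
\[
\PP(\mathcal G^c)\le\sum_{j\ge1}\binom{S-1}jn^{-\lambda\delta j/8}=o(1).
\]

Put $\tilde\Lambda=\E_w[\Lambda_w\one_{\mathcal G}]$. Consider its orthogonal (Hoeffding) decomposition in $L^2(\QQ)$ with respect to columns $2,\dots,N$, conditionally on $y$ and the first column. For $1\le|U|=j\le D$, the $U$-component of $\Lambda_w\one_{\mathcal G}$ vanishes unless $U\subset\supp w$. In that case its squared norm is at most that of the conditional mean of $\Lambda_w\one_{\mathcal G}$ given $y$, the first column, and the columns in $U$. This is at most
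\[
\E_\QQ\big[\Lambda_U^2\one\{\Lambda_U\le n^{(1-\delta/8)j}\}\big]\le n^{(1-\delta/8)j}.
\]
There are $\binom{S-1}jn^j$ sets $U$ of size $j$ that can lie in $\supp w$, and each does so with probability $n^{-j}$. The empty component of $\tilde\Lambda$ takes values in $[0,1]$ and has mean $\PP(\mathcal G)$. Thus the projection of $\tilde\Lambda-1$ onto the statistics of degree at most $D$ has squared norm at most
\[
\PP(\mathcal G^c)+\sum_{j\ge1}\binom{S-1}jn^j\,n^{-2j}\,n^{(1-\delta/8)j}=o(1).
\]

Let $\Psi$ have degree at most $D$, and assume without loss of generality that $\E_\QQ\Psi=0$. Then
\[
|\E_\PP[\Psi\one_{\mathcal G}]|=|\E_\QQ[\Psi(\tilde\Lambda-1)]|\le o(1)\sqrt{\Var_\QQ\Psi}.
\]
By the Cauchy--Schwarz inequality, $|\E_\PP[\Psi\one_{\mathcal G}]-\PP(\mathcal G)\E_\PP\Psi|\le\sqrt{\PP(\mathcal G^c)\Var_\PP\Psi}$. These two bounds prove the theorem.
\end{proof}

\end{document}
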